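# A Sharp Entropy Threshold for End-to-End Metric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end metric regression (E2M) predicts by a weighted Fréchet mean of the $n$ training outputs, with softmax weights supplied by a neural network. Each output is both a target and an anchor, so the network can lower its loss by memorization. We determine exactly when the entropy penalty of E2M prevents this. Let the outputs lie in a bounded separable Hadamard space of diameter $D$, and let the inputs have dimension at least two. Suppose that the hidden ReLU layers have width $r\to\infty$ and that their parameter count times depth is polynomially smaller than $n$. The output layer is unrestricted. Then all near-minimizers recover the conditional Fréchet mean at the training inputs, for every distribution, if and only if the penalty coefficient satisfies
$$\lambda_n\to0\qquad\text{and}\qquad\liminf_n\,(-\lambda_n)\log(n/r)\ge2D^2.$$
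The same condition characterizes universal Bayes consistency when the anchors are randomly thinned after training. Without thinning, no choice of $\lambda_n$ guarantees it. In compact spaces with unique Fréchet means, the in-sample threshold is a Lipschitz constant of the loss as a function of the weights. In compact spaces where a finite weighted sample has two means, no $\lambda_n$ guarantees in-sample consistency. Finally, in the Hadamard setting, the best worst-case in-sample rate over well-specified models is of order $1/\log n$, while a quadratic penalty gives a polynomial, dimension-free rate.

## 1 Introduction

Regression problems with probability distributions, networks or covariance matrices as outputs call for predictors that use only the metric of the output space. The E2M method of Zhou, Iao and Müller (2026) is one such predictor. A neural network assigns a softmax weight to each training output, called an *anchor*, and the prediction is the resulting weighted Fréchet mean. Training minimizes the squared metric loss plus $\lambda$ times the entropy of the weights.

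Zhou et al. prove approximation and stationarity results. They leave open Bayes consistency, finite-sample risk bounds, and the behavior of the method outside Hadamard spaces. They also observe in simulations that mildly negative $\lambda$ works best.

These questions have a difficulty specific to the architecture. The output layer has one row of parameters for every observation, and each target is itself an anchor. For example, the linear logits $\beta(2\langle x,X_j\rangle-\|X_j\|^2)$ give the nearest-neighbor rule as $\beta\to\infty$. The training loss can therefore approach zero even with very small hidden layers. Only the entropy term can prevent this.

We show that it does so at a sharp threshold. In a Hadamard space of diameter $D$, moving a fraction $t$ of the weight onto anchors chosen to fit the noise lowers the loss by at most $2D^2t$. With hidden width $r$, such a move costs about $t\log(n/r)$ in entropy. Both estimates turn out to be attained.

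The paper establishes four results. All require bounded outputs. The asymptotic statements assume hidden layers that grow but remain polynomially smaller than the sample (Assumption 1), and the converses assume input dimension at least two.

- **A finite-sample inequality.** In separable Hadamard spaces, any E2M network overfits by at most $2D^2$ times the mass of its largest weights, plus an explicit remainder. No norm constraint or covering number of the output space is involved (Theorem 1).
- **An exact condition for consistency.** In these spaces, the condition in the abstract is necessary and sufficient for universal consistency of near-minimizers. This holds at the training inputs and, after random thinning of the anchors, at new inputs. Thinning cannot be omitted (Theorem 2).
- **Compact spaces without a curvature condition.** If means are unique, we identify the constant that replaces $2D^2$ in the in-sample threshold. If a finite weighted sample has two means, in-sample consistency fails for some distribution, whatever the choice of $\lambda$ (Theorem 3).
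- **Rates.** In separable Hadamard spaces, the optimally tuned entropy penalty has worst-case in-sample error of exact order $1/\log n$ over well-specified models. A quadratic penalty achieves $(r\log n/n)^{1/3}$, plus the usual cost of the hidden layers (Theorems 4 and 5).

## 2 Related Work

**Regression for metric space-valued outputs.** Fréchet regression (Petersen and Müller, 2019; Schötz, 2022) uses weights computed from the inputs. For nonnegative weights of this kind, Schötz (2026) obtains risk bounds without entropy conditions on the output space. Cohen and Kontorovich (2022) prove Bayes consistency of a medoid-based compression rule. In E2M, by contrast, the weights are fitted freely to the outputs that they average.

**Neural networks with Fréchet mean layers.** Kim, Chen and Dubey (2025) give guarantees for learned features followed by global Fréchet regression. The closest statistical work is Matabuena, Luo and Madrid Padilla (2026). They prove consistency and rates for an anchor-based network under conditions on the output space, the regression structure and anchor coverage. Our consistency results are distribution-free and come with converses. To our knowledge, no threshold for the E2M objective was previously known.

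**Compression and stability.** Replacing a large mixture by a random subsample goes back to Maurey (Pisier, 1981) and underlies the margin bounds of Schapire et al. (1998). Our treatment of data-dependent anchors follows sample compression (Littlestone and Warmuth, 1986). Guarantees for a compressed network, rather than the original one, appear in Arora et al. (2018). The link between relative entropy and subsample size is familiar from importance sampling (Chatterjee and Diaconis, 2018). Lemma 2 adapts the stability argument of Escande (2023), and Lemma 4 uses the counting method of Bartlett et al. (2019). The new steps are a trimmed compression that preserves the constant $2D^2$ and a construction that attains it.

## 3 Preliminaries

Let $(\Omega,d)$ be a metric space of diameter $D\in(0,\infty)$. For a probability measure $\nu$, put $F_\nu(y)=\int d^2(y,z)\,\nu(dz)$. A Fréchet mean $\mu(\nu)$ is a minimizer of $F_\nu$, chosen measurably if there are several. Finite measures are normalized before taking means, and $\mu(0)$ is a fixed default point. We consider two classes of spaces.

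- **(H)** $\Omega$ is a bounded separable Hadamard space.
- **(U)** $\Omega$ is compact and every Borel probability measure has a unique Fréchet mean.

**Example 1.** Class (H) contains the Wasserstein space of distributions on a bounded interval, and the graph Laplacians with bounded edge weights under the Frobenius metric. It also contains closed balls of positive-definite matrices under the affine-invariant metric. Its members may be infinite-dimensional and noncompact.

**Example 2.** Class (U) contains closed spherical caps smaller than a hemisphere (Afsari, 2011). For $0<a<b$, it contains $\{\Sigma:aI\preceq\Sigma\preceq bI\}$ with the Bures–Wasserstein metric, whose square is strictly convex in $\Sigma$ (Bhatia, Jain and Lim, 2019).

In class (H), Proposition 4.4 and Theorem 6.3 of Sturm (2003) give
$$F_\nu(y)-F_\nu(\mu(\nu))\ge d^2(y,\mu(\nu)),\qquad d(\mu(\nu),\mu(\nu'))\le D\,\mathrm{TV}(\nu,\nu'),\tag{1}$$
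where $\mathrm{TV}\in[0,1]$ is the total variation distance.

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\Omega$, with $p$ fixed and $n\ge3$. Write $\nu_x$ for the law of $Y$ given $X=x$, and $m(x)=\mu(\nu_x)$. A predictor $f$ has risk $R(f)=E\,d^2(f(X),Y)$ and training loss $\hat R(f)=n^{-1}\sum_id^2(f(X_i),Y_i)$. Its in-sample and out-of-sample errors are
$$\mathrm{Fit}(f)=\frac1n\sum_{i=1}^nd^2(f(X_i),m(X_i)),\qquad\mathrm{MSPE}(f)=\int d^2(f,m)\,dP_X.$$
In class (H), $\mathrm{MSPE}(f)\le R(f)-R(m)\le2D\,\mathrm{MSPE}(f)^{1/2}$. Hence vanishing MSPE is equivalent to Bayes consistency.

## 4 Methodology

### 4.1 The E2M Predictor

Let $\phi:\mathbb R^p\to\mathbb R^r$ be computed by $L\ge1$ fully connected layers of $r$ ReLU units, with $W$ parameters in total. Set
$$z_j(x)=a_j^\top\phi(x)+b_j,\qquad w_\theta(x)=\mathrm{softmax}(z_1(x),\dots,z_n(x)),\qquad m_\theta(x)=\mu(w_\theta(x)),$$
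where $\mu(w)$ abbreviates $\mu(\sum_jw_j\delta_{Y_j})$. The parameter $\theta$ consists of the $W$ hidden parameters and the $n(r+1)$ output parameters. None of them is constrained.

### 4.2 Regularization

With $H(w)=-\sum_jw_j\log w_j$, the objective is
$$\mathcal L_n(\theta)=\hat R(m_\theta)+\frac{\lambda_n}n\sum_{i=1}^nH(w_\theta(X_i)).$$
Its infimum need not be attained. Estimators $\hat\theta_n$ are *near-minimizers* if $\mathcal L_n(\hat\theta_n)\le\inf\mathcal L_n+o_P(1)$. Zhou et al. add a numerical offset $\delta$ inside the logarithm. This changes $H$ by at most $\log(1+n\delta)$, so it leaves the near-minimizers unchanged when $\delta\le1/n$ and $\lambda_n\to0$.

We use three measures of concentration:
$$K(w)=\log n-H(w),\qquad Q(w)=n\sum_jw_j^2,\qquad t_N(w)=\text{sum of the $N$ largest weights}.$$
Their averages over $w_\theta(X_1),\dots,w_\theta(X_n)$ are $\bar K(\theta)$, $\bar Q(\theta)$ and $\bar t_N(\theta)$. With $\tau=-\lambda_n$, the objective differs by a constant from
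$$\mathcal J(\theta)=\hat R(m_\theta)+\tau\bar K(\theta).$$
Since $K(w)$ is the relative entropy of $w$ with respect to uniform weights, the data processing inequality gives
$$K(w)\ge w(T)\log(n/|T|)-\log2\qquad\text{for every nonempty }T\subset\{1,\dots,n\}.\tag{2}$$

### 4.3 Thinning the Anchors

For $S\subset\{1,\dots,n\}$, the *thinned predictor* $m_\theta^S$ takes the softmax and the Fréchet mean over the anchors in $S$ only. After training, we draw $S$ by retaining each index independently with probability $k/n$. Unless stated otherwise, $k=\sqrt{n/r}$. Zhou et al. subsample anchors before training to save computation, whereas here training uses all of them.

The analysis needs one further operation. A *reduced predictor* is specified by $\theta$, a set $S$ and an integer $h\ge0$. At each input, it deletes the $h$ anchors of $S$ with the largest logits and takes the weighted mean of the remaining anchors of $S$. Ties are always broken by index. Thinned predictors are the case $h=0$.

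## 5 Theory

We first bound the overfitting of an arbitrary network, and then derive the threshold and the rates. All proofs are in Appendix A. The letters $C$ and $c$ denote positive constants, universal unless indicated otherwise.

Fix $\theta$ and $N<n$. Let $t_i=t_N(w_\theta(X_i))$, and let $\rho_i$ be the weights left after deleting the $N$ largest entries of $w_\theta(X_i)$ and renormalizing. The key observation is that one small set of anchors approximately reproduces the means $\mu(\rho_i)$, on average over $i$.

**Lemma 1.** *Let $\Omega$ be of class (H) or (U), and let $u\ge5$ be an integer with $u^5\le N<n$. For every sample and every $\theta$, there is a reduced predictor $f$ with $|S|\le3nu^5/N$ such that*
$$\frac1n\sum_{i:\,t_i\le1-1/u}d(f(X_i),\mu(\rho_i))\le\Delta(u).$$
*In class (H), $\Delta(u)=CD/u$. In class (U), $\Delta$ depends only on $\Omega$ and tends to zero as $u\to\infty$.*

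This yields an inequality that applies to the output of any training algorithm.

**Theorem 1.** *Let $\Omega$ be of class (H) and $1\le N<n$. With probability at least $1-1/n$, for all $\theta$,*
$$\frac16\mathrm{Fit}(m_\theta)\le\hat R(m_\theta)-\hat R(m)+2D^2\,\bar t_N(\theta)+CD^2\left\{\Big(\frac{r\log n}N\Big)^{1/6}+\frac{WL\log n}n\right\}.$$

For asymptotic statements, $r$, $L$ and $W$ depend on $n$.

**Assumption 1.** The width satisfies $r\to\infty$, and $WL\le n^{1-\gamma}$ for some $\gamma\in(0,1)$ and all large $n$.

**Theorem 2.** *Let $\Omega$ be of class (H), let $p\ge2$, and suppose that Assumption 1 holds. For a deterministic real sequence $\lambda_n$, the following are equivalent.*

*(i) $\lambda_n\to0$ and $\liminf_n(-\lambda_n)\log(n/r)\ge2D^2$.*

*(ii) For every distribution and all near-minimizers, $\mathrm{Fit}(m_{\hat\theta_n})\to0$ in probability.*

*(iii) For every distribution and all near-minimizers, $\mathrm{MSPE}(m^S_{\hat\theta_n})\to0$ in probability.*

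*If (i) fails, there is a distribution under which no sequence of near-minimizers has vanishing Fit. Moreover, statement (iii) with $m_{\hat\theta_n}$ in place of $m^S_{\hat\theta_n}$ is false for every sequence $\lambda_n$.*

**Remark 1.** The constant $2D^2$ is a worst case over distributions, but the order $1/\log n$ is needed much more widely. If $X$ has no atoms and $\limsup(-\lambda_n)_+\log n<R(m)$, then no sequence of near-minimizers has vanishing Fit; see (9).

To go beyond Hadamard spaces, define
$$\omega(t)=\sup\big\{d^2(\mu(\rho),z)-d^2(\mu((1-t)\rho+t\eta),z)\big\},\qquad\kappa(\Omega)=\sup_{0<t\le1}\frac{\omega(t)}t.$$
The first supremum is over $z\in\Omega$ and finitely supported probability measures $\rho,\eta$. Thus $\kappa(\Omega)\in[D^2,\infty]$ is the largest loss reduction per unit of weight moved.

**Theorem 3.** *Let $\Omega$ be compact, let $p\ge2$, and suppose that Assumption 1 holds. Put $\underline\kappa=\liminf_n(-\lambda_n)\log(n/r)$.*

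*(a) Suppose that $\Omega$ is of class (U), that $\lambda_n\to0$, and that $\underline\kappa>\kappa(\Omega)$ or $\underline\kappa=\infty$. Then statements (ii) and (iii) of Theorem 2 hold.*

*(b) Suppose that $\Omega$ is of class (U), and that $\lambda_n\not\to0$ or $\underline\kappa<\kappa(\Omega)$. Then there is a distribution under which no sequence of near-minimizers has vanishing Fit.*

*(c) Suppose that some finitely supported probability measure has two Fréchet means. Then the conclusion of (b) holds for every sequence $\lambda_n$, with a distribution whose conditional means are unique.*

**Remark 2.** Positive curvature can raise the threshold without bound. On a cap of radius $\vartheta<\pi/2$ in the unit two-sphere, let $\rho$ be uniform on two opposite boundary points. Let $z$ be a boundary point in the perpendicular direction, and let $\eta=\delta_z$. At distance $s$ from the center toward $z$, we have $F_\rho=\vartheta^2+s^2\vartheta\cot\vartheta+o(s^2)$. The mean therefore moves by $t\tan\vartheta+o(t)$, which gives $\kappa(\Omega)\ge2\vartheta\tan\vartheta$.

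Rates require a measure of approximation error. A *tilt* is a function
$$g(x,y)=\frac{\exp\{a(y)^\top\phi(x)+b(y)\}}{\int\exp\{a(z)^\top\phi(x)+b(z)\}\,P_Y(dz)},$$
where $\phi$ is realized by the hidden layers, $a$ and $b$ are measurable, and the denominator is finite. It defines the population version $m_g(x)=\mu(g(x,\cdot)P_Y)$ of an E2M predictor. For $B\ge1$, let
$$\mathcal A_n(B)=\inf\{R(m_g)-R(m):g\text{ is a tilt},\ g\le B\}.$$
We call a distribution *well specified* if $\mathcal A_n(2)=0$.

**Theorem 4.** *Let $\Omega$ be of class (H), let $p\ge2$, and suppose that Assumption 1 holds. Let $\mathcal L_n(\hat\theta_n)\le\inf\mathcal L_n+\varepsilon_n$ with deterministic $\varepsilon_n$.*

*(a) If $\lambda_n=-3D^2/\log(n/r)$, then for all large $n$, every distribution and every $B\ge1$,*
$$E\big\{\mathrm{Fit}(m_{\hat\theta_n})+\mathrm{MSPE}(m_{\hat\theta_n}^S)\big\}\le C_\gamma\Big\{\mathcal A_n(B)+\varepsilon_n+\frac{D^2\log(2B)}{\log n}\Big\}.$$

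*(b) Let $\lambda_n$ be arbitrary and $\varepsilon_n=o(1/\log n)$. For all large $n$, some well-specified distribution has $E\,\mathrm{Fit}(m_{\hat\theta_n})\ge cD^2/\log n$.*

The slow rate comes from the form of the penalty. Memorization costs at most $\log n$ in entropy, so a coefficient large enough to prevent it also causes appreciable shrinkage. A quadratic penalty separates these two effects.

**Theorem 5.** *Let $\Omega$ be of class (H), and suppose that $\alpha=(r\log n/n)^{1/3}\le1$. Let $\hat\theta$ minimize $\hat R(m_\theta)+D^2\alpha\bar Q(\theta)$ up to a deterministic error $\varepsilon$, and thin with $k=\alpha^{-2}$. For every distribution and every $B\ge1$,*
$$E\big\{\mathrm{Fit}(m_{\hat\theta})+\mathrm{MSPE}(m_{\hat\theta}^S)\big\}\le C\Big\{\mathcal A_n(B)+\varepsilon+D^2B\alpha+\frac{D^2WL\log n}n\Big\}.$$

## 6 Discussion

The entropy term decides whether minimizing the E2M objective leads to learning. Under our assumptions, its coefficient must be negative and, asymptotically, of magnitude at least $2D^2/\log(n/r)$ in Hadamard spaces. The sign agrees with the sensitivity analysis of Zhou et al. Their experiments also use early stopping and dropout, so our constant is not a prediction for their tuned value. Our negative results concern near-minimizers and do not exclude consistency of an early-stopped algorithm.

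Several questions remain open. Theorem 3 does not settle the boundary case $\underline\kappa=\kappa(\Omega)<\infty$, or spaces where only infinitely supported measures have several means. The distributions that attain the threshold have inputs on a circle, and more regular designs may allow a smaller constant. We also do not know whether the exponent $1/3$ in Theorem 5 is optimal.

## Appendix A. Proofs

### A.1 Auxiliary Results

The triangle inequality gives
$$|d^2(y,z)-d^2(y',z)|\le2D\,d(y,y'),\qquad|\hat R(f)-\hat R(m)|\le2D\,\mathrm{Fit}(f)^{1/2}.\tag{3}$$
In class (U), we use the following substitute for (1):
$$F_{\nu_l}(y_l)-\min F_{\nu_l}\to0\quad\Longrightarrow\quad d(y_l,\mu(\nu_l))\to0.\tag{4}$$
To prove it, pass to a subsequence along which $y_l$ and $\mu(\nu_l)$ converge and $\nu_l$ converges weakly to some $\nu$. Then $F_{\nu_l}\to F_\nu$ uniformly, so both limit points equal $\mu(\nu)$. In particular, $\mu$ is uniformly continuous in total variation. In any compact space, the same argument shows that $\mu$ is continuous at each measure with a unique mean.

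**Lemma 2 (Sampling).** *Let $\zeta_j=s_j\delta_{Z_j}$, $s_j\ge0$, be finitely many independent random measures. Suppose that $\nu=\sum_jE\zeta_j$ is a probability measure. Put $\zeta=\sum_j\zeta_j$ and $\sigma^2=\sum_jEs_j^2$. In class (H),*
$$E\,d^2(\mu(\zeta),\mu(\nu))\le40D^2\sigma^2.$$
*In class (U), the left side tends to zero uniformly as $\sigma\to0$.*

*Proof.* In class (H) we may assume $\sigma\le1/4$, since otherwise the bound is trivial. Put $\hat y=\mu(\zeta)$, $\hat y_j=\mu(\zeta-\zeta_j)$ and $\psi_y=d^2(\mu(\nu),\cdot)-d^2(y,\cdot)$. By minimality, $\int\psi_{\hat y}\,d\zeta\ge0$. By (1), $\int\psi_{\hat y}\,d\nu\le-d^2(\hat y,\mu(\nu))$. Since $\hat y_j$ is independent of $\zeta_j$,
$$E\,d^2(\hat y,\mu(\nu))\le\sum_jE\int(\psi_{\hat y}-\psi_{\hat y_j})\,d(\zeta_j-E\zeta_j).$$
Let $T_j=\sum_{l\ne j}s_l$. It has mean at least $3/4$ and variance at most $\sigma^2$, so $P(T_j<1/2)\le16\sigma^2$. By (1) and (3),
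$$\|\psi_{\hat y}-\psi_{\hat y_j}\|_\infty\le4D^2s_j+D^2\mathbf 1\{T_j<1/2\}.$$
Multiply by $s_j+Es_j$, take expectations and sum over $j$. As $T_j$ is independent of $s_j$, the result is at most $8D^2\sigma^2+32D^2\sigma^2$.

In class (U), an $\epsilon$-net of $\Omega$ with $\mathcal N_\epsilon$ points gives $E\sup_y|F_\zeta(y)-F_\nu(y)|\le\mathcal N_\epsilon D^2\sigma+4D\epsilon$. The excess $F_\nu(\hat y)-\min F_\nu$ is at most twice this supremum, so (4) applies. ∎

**Lemma 3 (Thinning).** *Retain each anchor independently with probability $\pi$, and let $w^S$ be the restriction of a weight vector $w$ to the retained set. In class (H),*
$$E\,d^2(\mu(w^S),\mu(w))\le\min\Big\{\frac{40D^2Q(w)}{\pi n},\ CD^2\Big(t_N(w)+\frac1{\pi N}\Big)\Big\}.$$
*In class (U), the left side tends to zero uniformly as $t_N(w)+1/(\pi N)\to0$.*

*Proof.* The first bound is Lemma 2 with $s_j=\mathbf 1\{j\in S\}w_j/\pi$.

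For the second, we may assume $t=t_N(w)\le1/2$. Call the $N$ largest weights heavy and the others light, and let $\rho$ be the normalized light part. Put $s_j=\mathbf 1\{j\in S\}w_j/(\pi(1-t))$. Light weights are at most $1/N$, so Lemma 2 applies to the light $s_j$ with mean measure $\rho$ and $\sigma^2\le2/(\pi N)$.

The light $s_j$ sum to less than $1/2$ with probability at most $4\sigma^2$. The heavy $s_j$ have expected sum at most $2t$. Hence the expected heavy fraction of $w^S$, counted as one if $w^S=0$, is at most $4t+4\sigma^2$. Also $\mathrm{TV}(w,\rho)=t$. Now compare $\mu(w^S)$, the mean of the light subsample, $\mu(\rho)$ and $\mu(w)$ in turn, using (1) or (4). ∎

For a reduced predictor with anchor set $S$, write $v(S)=(|S|r+WL)\log n/n$.

**Lemma 4 (Uniform deviations).**

*(a) In class (H), with probability at least $1-1/n$, every reduced predictor satisfies*
$$\mathrm{Fit}(f)\le2\{\hat R(f)-\hat R(m)\}+CD^2v(S),\qquad\mathrm{MSPE}(f)\le4\,\mathrm{Fit}(f)+CD^2v(S).$$

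*(b) In class (H) or (U), let $v_n\to0$ and let $\Lambda:[0,D]\to\mathbb R$ be Lipschitz. Uniformly over reduced predictors with $v(S)\le v_n$, we have $\mathrm{MSPE}(f)\le4\,\mathrm{Fit}(f)+o_P(1)$ and*
$$\frac1n\sum_i\Big\{\Lambda(d(f(X_i),Y_i))-\int\Lambda(d(f(X_i),y))\,\nu_{X_i}(dy)\Big\}=o_P(1).$$

*Proof.* We may assume $|S|\le n/2$, $h\le|S|$ and $WL\le n$.

*Counting.* Fix $S$, $h$ and at most $2n$ inputs. Any $q$ real polynomials of degree at most $\ell$ in $s$ variables take at most $(C\ell q)^s$ sign vectors in $\{-,0,+\}^q$ (Warren, 1968; Pollack and Roy, 1993). Given the activation patterns of the earlier layers, the pre-activations of a hidden layer are polynomials of degree at most $L$ in $W$ variables. Proceeding layer by layer gives at most $\exp(CWL\log n)$ activation patterns.

For each pattern, record at each input the signs of
$$z_j(x)-z_l(x)-s/n^2,\qquad j,l\in S,\quad s=0,1,\dots,n^3.$$
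These are polynomials of degree at most $L+1$ in $W+|S|(r+1)$ variables. The parameter space thus splits into at most $e^{Cnv(S)}$ cells.

At each input, a cell determines the order of the logits. It therefore determines the surviving anchors and the leading survivor $j$. It also determines each surviving ratio $e^{z_l-z_j}\in(0,1]$ to within $n^{-2}$. So two parameters in one cell give normalized weights within total variation $1/n$. Their predictions differ by at most $D/n$ in class (H), and by $o(1)$ in class (U).

*Training inputs.* Condition on $X_1,\dots,X_n$ and $(Y_j)_{j\in S}$, and fix one predictor $f$ in each cell. For $i\notin S$, the variables $\xi_i=d^2(f(X_i),Y_i)-d^2(m(X_i),Y_i)$ are independent. Put $d_i=d(f(X_i),m(X_i))$. In class (H), $E\xi_i\ge d_i^2$ and $|\xi_i|\le2Dd_i$. Hoeffding's lemma therefore gives
$$E\exp\{-(\xi_i-d_i^2/2)/(4D^2)\}\le1.$$
Hence $\sum_{i\notin S}(d_i^2/2-\xi_i)\le4D^2x$ with probability at least $1-e^{-x}$.

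Take $x$ to be a large constant multiple of $nv(S)$, and take a union bound over cells, $h$ and $S$. This is possible because there are at most $n^s$ sets of size $s$ and $nv(S)\ge(|S|+1)\log n$. The indices in $S$ and the passage to cell representatives cost at most $CD^2(|S|+1)/n$. This proves the first inequality of (a). The same argument with Hoeffding's inequality for bounded variables proves the display in (b).

*New inputs.* We use the following ratio inequality (Haussler, 1992). Let $\mathcal G$ be a class of functions with values in $[0,D^2]$. Suppose its restriction to any set of at most $2n'$ points has an $(\epsilon/24)$-cover of size $\mathcal N$ in the supremum norm. Then, for a sample of size $n'$, all $g\in\mathcal G$ satisfy $Pg\le2P_{n'}g+\epsilon/2$ with probability at least $1-4\mathcal Ne^{-n'\epsilon/(144D^2)}$.

Condition on the observations in $S$. Apply this inequality to the functions $d^2(f(\cdot),m(\cdot))$ and the remaining $n'\ge n/2$ inputs. In (a), take $\epsilon=CD^2v(S)$. In (b), take any fixed $\epsilon>0$. The same union bound completes the proof. ∎

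**Lemma 5 (Approximation).** *Let $\Omega$ be of class (H) or (U). For a tilt $g\le B$, let $\theta_g$ use its features and $(a_j,b_j)=(a(Y_j),b(Y_j))$. Then*
$$E\bar Q(\theta_g)\le12B,\qquad E\bar K(\theta_g)\le\log(12B).$$
*The quantity $E|\hat R(m_{\theta_g})-\hat R(m_g)|$ is at most $CD^2\sqrt{B/n}$ in class (H), and is $o(1)$ for fixed $B$ in class (U). If $r\to\infty$ and $0\le\tau\to0$, then*
$$\inf\mathcal J\le\hat R(m)+o_P(1).\tag{5}$$

*Proof.* Condition on $X_i$ and put $s_j=g(X_i,Y_j)/(n-1)$. Lemma 2 applies to the indices $j\ne i$, with $\nu=g(X_i,\cdot)P_Y$ and $\sigma^2\le B/(n-1)$. Their total mass is at least $1/2$, except with probability $4B/(n-1)$. When it is, anchor $i$ has weight at most $2B/(n-1)$ and $Q\le4B$. In all cases $Q\le n$, and $K\le\log Q$ by Jensen's inequality. These facts, with (1), (3) and (4), prove the stated bounds.

For (5), fix $\epsilon>0$. By separability, $\Omega$ has a finite Borel partition $(\Omega_l)$ in which one cell $\Omega_0$ has probability at most $\epsilon$ and all other cells have diameter at most $\epsilon$. Null cells may be ignored. Let $q_l(x)=\nu_x(\Omega_l)$.

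The vector $q$ can be approximated in $L^1(P_X)$ by a continuous, strictly positive probability vector. The logarithm of that vector can be approximated on compact sets by a ReLU network with one hidden layer (Leshno et al., 1993). So some softmax network $\tilde q$ has $E\|q(X)-\tilde q(X)\|_1\le\epsilon$. Its features are available for all large $n$, because later layers can copy nonnegative features.

Set $g(x,y)=\tilde q_l(x)/P_Y(\Omega_l)$ for $y\in\Omega_l$. This is a bounded tilt. The Fréchet functions of $\nu_x$ and $g(x,\cdot)P_Y$ differ uniformly by at most $2D\epsilon+D^2\{q_0(x)+\|q(x)-\tilde q(x)\|_1\}$. Therefore $R(m_g)-R(m)\le4(D+D^2)\epsilon$. By the first part, $\mathcal J(\theta_g)\to R(m_g)$ in probability. Letting $\epsilon\to0$ proves (5). ∎

The last lemma supplies the networks used in the converses. From now on, "the circle" is the unit circle in the first two coordinates of $\mathbb R^p$.

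**Lemma 6 (Planting).** *Let $\Omega$ be compact or of class (H), and suppose that Assumption 1 holds. Let $X$ be uniform on the circle, and let $Y$ be independent of $X$ with finite support $A$. Fix a probability measure $\rho$ on $A$. For each $i$, let $t_i\in[0,1]$ and a probability measure $\eta_i$ on $A$ be functions of the data. Suppose that $(1-t_i)\rho+t_i\eta_i$ has a unique mean $\tilde y_i$. Then there are data-dependent parameters $\theta_n$ with*
$$\max_id(m_{\theta_n}(X_i),\tilde y_i)=o_P(1),\qquad\bar K(\theta_n)\le\frac{\log(n/r)}n\sum_it_i+O_P(1).$$
*If $\rho$ has a unique mean, they can be chosen so that $m_{\theta_n}$ and $m^S_{\theta_n}$ both converge to the constant $\mu(\rho)$ in $L^2(P_X)$, in probability.*

*Proof.* By continuity at measures with a unique mean, arbitrarily small perturbations let us assume that $0<t_i<1$ and that $\rho$ and the $\eta_i$ charge all of $A$. The constants below do not depend on these perturbations.

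*Features.* Divide the circle into $M=\lfloor r/3\rfloor$ equal arcs. For each arc, take an affine function that is positive inside it and negative on the circle outside its closure. Choose three linearly independent affine functions of $(x_1,x_2)$ very close to this one, and use their ReLUs as features. Away from small neighborhoods of the endpoints, these features span all functions that are affine on each arc. Almost surely, the neighborhoods can be chosen to contain no $X_i$ and to have total probability at most $1/n$.

*Anchors.* Let $q_*=\min_{y\in A}P(Y=y)$. Since $n/M\ge n^\gamma$, Chernoff's bound shows that, with probability tending to one, each arc contains at most $J=\lfloor2n/M\rfloor$ inputs and each $y\in A$ occurs at least $q_*n/2$ times. Split the anchors equal to $y$ into blocks $I_{y,1},\dots,I_{y,J}$ of size $b=\lfloor q_*M/8\rfloor$ and a background set $I_y$ of size at least $q_*n/4$. Number the inputs within each arc.

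*Logits.* An anchor in $I_y$ receives the constant logit $\log(\rho(y)/|I_y|)$. On an arc whose $s$th input is $X_i$, an anchor in $I_{y,s}$ receives the logit
$$\log\frac{t_i\eta_i(y)}{(1-t_i)b}-\beta(1-\langle x,X_i\rangle).$$
On an arc with no $s$th input, it receives $-\beta$.

Let $\beta\to\infty$. At $X_i$, the weights converge to $(1-t_i)\rho(y)/|I_y|$ on $I_y$, to $t_i\eta_i(y)/b$ on $I_{y,s}$, and to zero elsewhere. The limiting weights have mean $\tilde y_i$ and satisfy
$$K\le\log(4/q_*)+t_i\log(n/b)\le t_i\log(n/r)+O(1).$$
At any other input outside the endpoint neighborhoods, only the background anchors survive, and they represent $\rho$. Thinning multiplies their total masses by $|S\cap I_y|/|I_y|=(k/n)(1+o_P(1))$, since $k\to\infty$. A sufficiently large $\beta$ now gives all the claims. ∎

### A.2 Proof of Lemma 1

Draw $S$ with retention probability $\pi=u^5/N$, and set $h=u^5+u^3$. Fix $i$ with $t_i\le1-1/u$. Every entry of $\rho_i$ is at most $u/N$. Thus the masses $s_j=\mathbf 1\{j\in S\}\rho_{ij}/\pi$ satisfy $s_j\le u^{-4}$, and Lemma 2 applies to them with $\sigma^2\le u^{-4}$.

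Let $U$ count the members of $S$ among the $N$ largest weights at $X_i$. Its mean is $u^5$ and its variance is at most $u^5$. By Chebyshev's inequality, the event
$$|U-u^5|\le u^3,\qquad\sum_js_j\ge1/2$$
fails with probability at most $1/u+4/u^4$.

On this event, deleting the $h$ leading anchors of $S$ removes all $U$ of those members and at most $2u^3$ others. The others carry a fraction at most $4/u<1$ of the mass $\sum_js_j$. In class (H), Lemma 2 and (1) now give
$$E_S\,d(f(X_i),\mu(\rho_i))\le D\big(1/u+4/u^4+4/u+\sqrt{40}/u^2\big).$$
In class (U), Lemma 2 and (4) give a bound that tends to zero with $1/u$.

Average over $i$. By Markov's inequality, some realization of $S$ has both this average and $|S|$ at most three times their expectations. ∎

### A.3 Proof of Theorem 1

Let $u=\lfloor(N/(r\log n))^{1/6}\rfloor$. If $u<5$, the claim is trivial for large $C$. Otherwise take $f$ from Lemma 1. Its anchor set satisfies $v(S)\le3/u+WL\log n/n$.

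Set $\delta_i=d(f(X_i),\mu(\rho_i))$ if $t_i\le1-1/u$, and $\delta_i=D/u$ otherwise. The average $\bar\delta$ is at most $CD/u$. By (1) in the first case and the diameter bound in the second,
$$d(f(X_i),m_\theta(X_i))\le Dt_i+\delta_i.\tag{6}$$
If $d(y,y')\le a\le D$, then
$$d^2(y,z)-d^2(y',z)\le\max_{0\le s\le D}\{s^2-(s-a)_+^2\}=2Da-a^2.$$
Apply this with $a=\min(D,Dt_i+\delta_i)$ and $z=Y_i$. Writing $\overline{t^2}=n^{-1}\sum_it_i^2$, we obtain
$$\hat R(f)\le\hat R(m_\theta)+2D^2\bar t_N-D^2\,\overline{t^2}+2D\bar\delta.$$
Inequality (6) also gives
$$\mathrm{Fit}(m_\theta)\le3D^2\,\overline{t^2}+3D\bar\delta+3\,\mathrm{Fit}(f).$$
Divide the last display by six, bound $\mathrm{Fit}(f)$ by Lemma 4(a), and substitute the bound on $\hat R(f)$. The total coefficient of $\overline{t^2}$ is negative, so that term can be dropped. ∎

### A.4 Proof of Theorem 2

For the rest of the appendix, put
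$$N=\lceil r\log^7n\rceil,\qquad u=\lfloor\log n\rfloor,\qquad\kappa_n=\tau\log(n/N).$$
Under Assumption 1, $\log(n/N)/\log(n/r)\to1$. The remainder in Theorem 1 is $O(D^2/\log n)$, and the predictor in Lemma 1 has $v(S)\to0$. For $\tau\ge0$, inequality (2) gives
$$\mathcal J(\theta)\ge\hat R(m_\theta)+\kappa_n\bar t_N(\theta)-\tau\log2.\tag{7}$$

**(i) implies (ii).** Theorem 1 and (7) give, with probability at least $1-1/n$,
$$\tfrac16\mathrm{Fit}(m_{\hat\theta_n})\le\mathcal J(\hat\theta_n)-\hat R(m)+(2D^2-\kappa_n)_++o(1).$$
By (i) and (5), the right side is at most $o_P(1)$.

**(i) implies (iii).** By (ii) and (3), $\hat R(m_{\hat\theta_n})=\hat R(m)+o_P(1)$. Then (5) gives $\tau\bar K(\hat\theta_n)=o_P(1)$, so $\bar K(\hat\theta_n)=o_P(\log n)$. Let $N'=\lceil n/\sqrt k\rceil$ and $\pi=k/n$. For large $n$, inequality (2) yields
$$\bar t_{N'}(\theta)+\frac1{\pi N'}\le C_\gamma\frac{\bar K(\theta)+1}{\log n}.\tag{8}$$
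Lemma 3 now gives $\mathrm{Fit}(m^S_{\hat\theta_n})=o_P(1)$. With probability tending to one $|S|\le2k$, and $kr\log n/n\to0$. Lemma 4(b) therefore gives (iii).

**Necessity.** We begin with a general bound. Suppose the inputs are distinct. Shifted ReLUs reproduce the coordinates of $x$ on any bounded set, so the logits $\beta(2\langle x,X_j\rangle-\|X_j\|^2)$ are available. As $\beta\to\infty$, their training loss and entropy tend to zero. Hence, for either sign of $\lambda_n$,
$$\hat R(m_\theta)\le\tau_+\log n+\mathcal L_n(\theta)-\inf\mathcal L_n\qquad\text{for all }\theta.\tag{9}$$
By (3), a training loss that stays below $R(m)$ by a fixed amount rules out vanishing Fit. This proves Remark 1.

If (i) fails, one of the following three cases holds along a subsequence, to which we restrict attention. Each case uses two outputs $y_0,y_1$ at distance $\ell>0$. In a Hadamard space, the mean with mass $s$ on $y_1$ lies a fraction $s$ of the way along the geodesic from $y_0$ to $y_1$.

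*Case 1: $\lambda_n\ge0$.* Let $X$ be uniform on the circle, and let $Y$ be independent and uniform on $\{y_0,y_1\}$. By (9), no near-minimizers have vanishing Fit. The nearest-neighbor logits with large $\beta$ are near-minimizers. Their predictions, thinned or not, approach $\{y_0,y_1\}$ almost everywhere, so their MSPE tends to $\ell^2/4$.

*Case 2: $\tau\ge\tau_0>0$.* Let $(X,Y)$ equal $(x_1,y_1)$ with probability $q$ and $(x_0,y_0)$ otherwise, where $x_0\ne x_1$. Choose $q$ so small that
$$\tau_0\{\tfrac15\log(1/q)-\log2\}>2\ell^2.$$
Let $\hat q$ be the sample proportion of $x_1$. Uniform weights give $\mathcal J\le\hat q\ell^2$. Let $s$ be the mass placed on $y_1$ at the input $x_1$. With probability tending to one, (2) shows that $s>1/5$ forces $\mathcal J\ge2\hat q\ell^2$.

So near-minimizers have $s\le1/5$ with probability tending to one. Their prediction $y$ at $x_1$ satisfies $(1-s)d^2(y,y_0)\le s\ell^2$, and hence $d(y,y_1)\ge\ell/2$. Neither Fit nor the unthinned MSPE vanishes. This argument is valid in any metric space.

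For the thinned predictor, average the weights of a near-minimizer over anchors with equal outputs, separately at $x_0$ and $x_1$. This is realizable, since logits at two inputs can be chosen freely. It preserves the predictions and does not increase $K$. After thinning, the mass on $y_1$ at $x_1$ is at most $1/5+o_P(1)$, so (iii) fails too.

*Case 3: $\tau>0$ and $\tau\log(n/r)\to\kappa\in[0,2D^2)$.* Choose $y_0,y_1$ with $2\ell^2>\kappa$. Rescale so that $\ell=1$ and $\kappa<2$, and identify the geodesic with $[0,1]$. Let $X$ be uniform on the circle, and let $Y$ be an independent Bernoulli$(q)$ variable. Define
$$\Lambda(s)=\min_{0\le t\le1}\{(1-t)^2s^2+\kappa t\},\qquad G(b)=(1-q)\Lambda(b)+q\Lambda(1-b).$$
We claim that
$$\inf\mathcal J=\min_{0\le b\le1}G(b)+o_P(1).\tag{10}$$
Since $Y_i$ is an endpoint, $|m_\theta(X_i)-Y_i|\ge(1-t_i)|\mu(\rho_i)-Y_i|$. Apply (7), then Lemma 1 and Lemma 4(b) in the space $[0,1]$. Uniformly in $\theta$,
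$$\mathcal J(\theta)\ge\frac1n\sum_i\big\{(1-t_i)^2|f(X_i)-Y_i|^2+\kappa t_i\big\}-o(1)\ge\frac1n\sum_iG(f(X_i))-o_P(1).$$
In the first step, each index with $t_i>1-1/u$ contributes an error of at most $u^{-2}$. This proves the lower bound in (10).

For the upper bound, let $b^*$ minimize $G$. Apply Lemma 6 with $\rho=\mathrm{Bernoulli}(b^*)$, $\eta_i=\delta_{Y_i}$, and $t_i$ attaining $\Lambda(|b^*-Y_i|)$. Since $\tau\to0$, the resulting parameters have $\mathcal J\le G(b^*)+o_P(1)$. This proves (10). These parameters are therefore near-minimizers, and their predictions, thinned or not, converge to $b^*$.

It remains to choose $q$. If $\kappa=0$, then $G\equiv0$, and we take $q=1/2$ and $b^*=1/4$. If $\kappa>0$, choose $q$ with $2q^2<\kappa<2(1-q)^2$. We have $\Lambda(s)=s^2$ for $2s^2\le\kappa$, and $\Lambda(s)=\kappa-\kappa^2/(4s^2)$ otherwise. Hence
$$G'(q)=2q(1-q)\Big\{1-\frac{\kappa^2}{4(1-q)^4}\Big\}>0.$$
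In both situations $b^*\ne q$ while $m\equiv q$, so (iii) fails with or without thinning. Also $\min G<q(1-q)=R(m)$. By (10) and (3), no near-minimizers have vanishing Fit.

**Thinning cannot be omitted.** The three cases prove this when (i) fails. Suppose that (i) holds, and use the distribution of Case 1. By (ii) and (3), $\inf\mathcal J\ge R(m)-o_P(1)$.

Give the first $\lfloor n/2\rfloor$ anchors logit zero. With probability tending to one, at least $\lceil n/5\rceil$ of the others equal $y_1$. Assign that many of them to the longest gaps between consecutive training inputs, one per gap. Give each the logit $\beta$ times an affine function that, on the circle, is positive on the middle half of its gap and negative outside the closure of that half. Give all remaining anchors logit $-\beta$.

As $\beta\to\infty$, the weights at every training input become uniform on the first half of the sample. For large $\beta$ we thus have $\mathcal J=R(m)+o_P(1)$, so these parameters are near-minimizers. Their predictions approach $y_1$ on a set of probability at least $1/10$. Their MSPE is therefore at least $\ell^2/40-o_P(1)$. ∎

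### A.5 Proof of Theorem 3

**(a)** We have $\omega\le D^2$ and $\kappa(\Omega)\ge D^2$. By (4), $\omega(t)\to0$ as $t\to0$. Either hypothesis on $\underline\kappa$ therefore gives some $c_0>0$ such that
$$\max\{\omega(t),D^2t\}\le(\kappa_n-c_0)t+o(1)\qquad\text{uniformly in }t\in[0,1].$$
Take $f$ from Lemma 1 at $\hat\theta_n$. If $t_i\le1-1/u$, then
$$d^2(f(X_i),Y_i)\le d^2(m_{\hat\theta_n}(X_i),Y_i)+\omega(t_i)+2D\,d(f(X_i),\mu(\rho_i)).$$
Otherwise the left side is at most $D^2t_i+D^2/u$. Together with (7) and (5), this gives $\hat R(f)+c_0\bar t_N\le\hat R(m)+o_P(1)$. By Lemma 4(b) and the law of large numbers,
$$\frac1n\sum_i\big\{F_{\nu_{X_i}}(f(X_i))-\min F_{\nu_{X_i}}\big\}+c_0\bar t_N=o_P(1).$$
Both terms are nonnegative. By (4), the first gives $\mathrm{Fit}(f)=o_P(1)$. The second, with Lemma 1 and the uniform continuity of $\mu$, shows that $f$ and $m_{\hat\theta_n}$ are close on average over the training inputs. This proves (ii). The deduction of (iii) in Section A.4 applies unchanged.

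**(b) and (c)** Adding an atom at a Fréchet mean makes that mean unique. So there is a nondegenerate, finitely supported law with a unique mean. With this law for $Y$ and $X$ independent and uniform on the circle, (9) handles any subsequence with $\lambda_n\ge0$. Case 2 handles any subsequence with $\tau\ge\tau_0>0$. We may therefore assume $0<\tau\to0$. In both constructions below, $X$ is uniform on the circle and $Y\sim\nu$ is independent of $X$.

For (b), pass to a subsequence with $\tau\log(n/r)\to\underline\kappa<\kappa(\Omega)$. Choose $\rho,\eta,z,t$ in the definition of $\omega$ with loss reduction greater than $\underline\kappa t$. Let $\nu=(1-\epsilon)\rho+\epsilon(\eta+\delta_z)/2$. For small $\epsilon$, continuity gives
$$\Gamma=d^2(\mu(\nu),z)-d^2(\mu((1-t)\nu+t\eta),z)-\underline\kappa t>0.$$
Apply Lemma 6 with background $\nu$, with $\eta_i=\eta$, and with $t_i=t\,\mathbf 1\{Y_i=z\}$. Then $\inf\mathcal J\le R(m)-\nu(\{z\})\Gamma+o_P(1)$, and (3) gives the claim.

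For (c), let a finitely supported $\rho$ have distinct means $y_0,y_1$. Put $\nu_0=\frac12\rho+\frac14\delta_{y_0}+\frac14\delta_{y_1}$. Then
$$\int\min_{a=0,1}d^2(y_a,z)\,\nu_0(dz)\le\tfrac12\min F_\rho<\tfrac12\min F_\rho+\tfrac18d^2(y_0,y_1)\le\min F_{\nu_0}.$$
Mix in a small atom at a mean of $\nu_0$. This gives a law $\nu$ with a unique mean for which $E\min_ad^2(y_a,Y)<R(m)$.

Apply Lemma 6 with background $\rho$, with $t_i=1/n$, and with $\eta_i$ the point mass at whichever of $y_0,y_1$ is nearer to $Y_i$. That point is the unique mean of $(1-t_i)\rho+t_i\eta_i$. Here $\bar K=O_P(1)$, so $\inf\mathcal J\le E\min_ad^2(y_a,Y)+o_P(1)$. Again (3) gives the claim. ∎

### A.6 Proof of Theorem 4

**(a)** We may assume $B\le\sqrt n$, since otherwise the bound is trivial. For large $n$, $\frac34\kappa_n\ge2D^2$. Work on the event of Lemma 4(a), on which Theorem 1 holds. Then (2) gives
$$\tfrac16\mathrm{Fit}(m_{\hat\theta_n})+\tfrac\tau4\bar K(\hat\theta_n)\le\mathcal J(\hat\theta_n)-\hat R(m)+C_\gamma D^2/\log n.$$
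Lemma 3, inequality (8) and Lemma 4(a) give
$$E_S\,\mathrm{MSPE}(m^S_{\hat\theta_n})\le8\,\mathrm{Fit}(m_{\hat\theta_n})+C_\gamma\tau\{\bar K(\hat\theta_n)+1\}.$$
By Lemma 5,
$$E\{\mathcal J(\hat\theta_n)-\hat R(m)\}\le\mathcal A_n(B)+\varepsilon_n+CD^2\sqrt{B/n}+\tau\log(12B).$$
Both errors are at most $D^2$, and $\mathcal J-\hat R(m)\ge-D^2$. The exceptional event therefore contributes at most $C_\gamma D^2/n$. Combining the three displays proves (a).

**(b)** First suppose $\tau\le D^2/(20\log n)$. Use the distribution of Case 1 with $\ell^2\ge D^2/2$. It is well specified, with $g\equiv1$, and $\hat R(m)=\ell^2/4\ge D^2/8$. By (9), the training loss is at most $D^2/20+\varepsilon_n$. By (3), Fit is at least $cD^2$.

Now suppose $\tau>D^2/(20\log n)$. Use the distribution of Case 2 with $q=1/2$ and $\ell^2=D^2/(80\log n)$. Tilts can put arbitrarily much of their mass on the correct output, and they are bounded by two. So this distribution is well specified.

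Uniform weights give $\mathcal J\le\ell^2/4\le\tau/16$, and hence $\bar K(\hat\theta_n)\le1/16+o(1)$. Let $s_i$ be the mass placed on $y_1$ at $X_i$. Pinsker's inequality gives $n^{-1}\sum_i(s_i-\hat q)^2\le1/32+o(1)$. The correct masses are zero or one, and $\hat q\to1/2$. Therefore
$$\mathrm{Fit}(m_{\hat\theta_n})^{1/2}\ge\ell\,\{1/2-1/\sqrt{32}-o_P(1)\},$$
which proves (b). ∎

### A.7 Proof of Theorem 5

Write $\mathcal J_2(\theta)=\hat R(m_\theta)+D^2\alpha\bar Q(\theta)$ and $v=\alpha+WL\log n/n$. For $k=\alpha^{-2}$ we have $E\,v(S)=v$, and Lemma 3 gives
$$E_S\frac1n\sum_id^2(m_\theta^S(X_i),m_\theta(X_i))\le40D^2\alpha^2\bar Q(\theta).\tag{11}$$
By Markov's and Jensen's inequalities, some $S$ with $|S|\le3k$ has average distance at most $11D\alpha\bar Q(\theta)^{1/2}$. On the event of Lemma 4(a), apply that lemma to $m_\theta^S$ and use (3) twice. This gives
$$\mathrm{Fit}(m_\theta)\le2\{\hat R(m_\theta)-\hat R(m)\}+66D^2\alpha\bar Q(\theta)^{1/2}+CD^2v.$$
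Since $66\sqrt x\le x+33^2$, it follows that
$$\mathrm{Fit}(m_\theta)+D^2\alpha\bar Q(\theta)\le2\{\mathcal J_2(\theta)-\hat R(m)\}+CD^2v.$$
By (11) and Lemma 4(a),
$$E_S\,\mathrm{MSPE}(m_\theta^S)\le C\{\mathrm{Fit}(m_\theta)+D^2\alpha\bar Q(\theta)+D^2v\}.$$
Finally, Lemma 5 and $\sqrt{B/n}\le B\alpha$ give
$$E\{\mathcal J_2(\hat\theta)-\hat R(m)\}\le\mathcal A_n(B)+\varepsilon+CD^2B\alpha.$$
Take $\theta=\hat\theta$ and treat the exceptional event as in Section A.6. ∎

## References

Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139.

Arora, S., Ge, R., Neyshabur, B. and Zhang, Y. (2018). Stronger generalization bounds for deep nets via a compression approach. *ICML*.

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.

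Bhatia, R., Jain, T. and Lim, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Cohen, D. T. and Kontorovich, A. (2022). Learning with metric losses. *COLT*.

Escande, P. (2023). On the concentration of the minimizers of empirical risks. arXiv:2304.00809.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. and Comput.* 100.

Kim, K., Chen, Y. and Dubey, P. (2025). DFNN: a deep Fréchet neural network framework for learning metric-space-valued responses. Preprint.

Leshno, M., Lin, V. Y., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.

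Matabuena, M., Luo, X. and Madrid Padilla, O. H. (2026). Deep learning for random objects in metric spaces: beyond manifold assumptions. arXiv:2610.31328.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.

Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.* 26.

Schötz, C. (2022). Nonparametric regression in nonstandard spaces. *Electron. J. Stat.* 16.

Schötz, C. (2026). Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.

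Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Zhou, Y., Iao, S. I. and Müller, H.-G. (2026). End-to-end deep learning for predicting metric space-valued outputs. *JMLR* 27. arXiv:2509.23544.
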